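# Optimal Stochastic Complexity of Non-convex Inf-Projection Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many stochastic oracle calls are needed to find a (nearly) $\epsilon$-stationary point of $F(x)=g(x)+\min_y\{h(y)-\langle y,\ell(x)\rangle\}$ when the gradient of $h^*$ is Hölder continuous with exponent $v\in(0,1]$. Yan et al. (2020) proved the bound $O(\epsilon^{-4/v})$, both with a proximal mapping of $h$ and with stochastic subgradients of $h$. We lower the exponent for every $v<1$ and prove matching lower bounds. With a proximal mapping and smooth $g$, the optimal exponent is $\max\{4,1+2/v\}$. With stochastic subgradients it is $1+3/v$, for smooth and for non-smooth $g$. On smooth unconstrained problems the latter falls to $\max\{2+4/(1+v),\,2/v\}$. The bounds with exponent $1+3/v$ match up to constants, and the others up to logarithmic factors. The lower bounds hold for randomized algorithms.

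## 1. Introduction

The subject of this paper is the problem

$$\min_{x\in X}F(x):=\min_{y}f(x,y),\qquad f(x,y)=g(x)+h(y)-\langle y,\ell(x)\rangle. \tag{1}$$

Here $X\subseteq\mathbb R^d$ is closed and convex, $\ell$ is a smooth map into $\mathbb R^m$, and $h$ is uniformly convex of order $1+1/v$. Equivalently, $F=g-h^*\circ\ell$ with $\nabla h^*$ Hölder continuous of order $v$. The family contains difference-of-convex (DC) problems, bi-convex problems and variance-based regularization. Yan et al. (2020) analyzed it under two kinds of access to $h$.

**Simple $h$.** If the proximal mapping of $h$ is available and $g$ is smooth, their mini-batch method MSPG finds an $\epsilon$-stationary point with $O(\epsilon^{-4/v})$ samples.

**Stochastic $h$.** If only noisy subgradients of $h$ are available, their stagewise method St-SPG has the same complexity. It allows a non-smooth convex $g$, and then returns a nearly stationary point.

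**Table 1.** Exponent $\kappa$ in the complexity $\epsilon^{-\kappa}$. SM stands for smooth and CVX for convex and Lipschitz. Every entry of the last column is optimal by Theorem 4.

| Access to $h$ | $g$ | $X$ | Yan et al. | This paper |
|---|---|---|---|---|
| proximal mapping | SM | convex | $4/v$ | $\max\{4,\,1+2/v\}$ (Theorem 1) |
| stochastic subgradient | SM or CVX | convex | $4/v$ | $1+3/v$ (Theorem 2) |
| stochastic subgradient | SM | $\mathbb R^d$ | $4/v$ | $\max\{2+\frac4{1+v},\,\frac2v\}$ (Theorem 3) |

For example, at $v=1/3$ the exponent $12$ becomes $7$, $10$ and $6$, respectively.

Related results do not determine these exponents. Ghadimi et al. (2020) and Hu et al. (2024) obtain $O(\epsilon^{-4})$ for smooth outer functions and for strongly concave inner maximizations, which here means $v=1$. Xu et al. (2019) obtain $O(\epsilon^{-3-1/v})$ for DC problems, but they need unbiased gradients of the concave part, and (1) does not supply them. Wu et al. (2026) treat bilevel problems with a uniformly convex lower level under further smoothness conditions. Their bound reads $\tilde O(\epsilon^{1-5/v})$ in our notation. Chayti and Fakhouri (2026) allow non-smooth convex outer functions, whereas $-h^*$ is concave. Among lower bounds, $\Omega(\epsilon^{-4})$ from Arjevani et al. (2023) applies to (1) but does not depend on $v$.

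We ask how the complexity of (1) really depends on $v$. **Our contributions** are as follows.

- For simple $h$, we track $\ell(x)$ along short steps and refresh derivatives only occasionally. This gives $\tilde O(\epsilon^{-4}+\epsilon^{-1-2/v})$.
- For stochastic $h$, we prove $O(\epsilon^{-1-3/v})$. For smooth unconstrained problems we give a faster method, which descends with coarse inner solutions and then solves one local convex-concave problem accurately.
- We prove that all three exponents are optimal. The main construction spreads a binary counter over geometrically growing scales. This fits $\epsilon^{-1-1/v}$ successive estimation problems into one uniformly convex function on a bounded domain.

Unlike St-SPG, our methods use $v$ and $\epsilon$ to set their parameters.

## 2. Preliminaries

Vectors carry the Euclidean norm and matrices the spectral norm. For a random vector, $|Z|_2=(\mathrm E\|Z\|^2)^{1/2}$. We write $\Pi_X$ for the projection, $N_X$ for the normal cone, and
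$$P_{\eta h}[\hat y]=\arg\min_y\Big\{h(y)+\frac1{2\eta}\|y-\hat y\|^2\Big\}.$$

**Assumption 1.**

(i) $h$ is proper, closed and convex, $\|y\|\le D$ on $Y=\operatorname{dom}h$, and $\|\nabla h^*(z)-\nabla h^*(z')\|\le H\|z-z'\|^v$ for all $z,z'$.

(ii) On $X$, $\|\nabla\ell\|\le G$ and $\nabla\ell$ is $L_\ell$-Lipschitz. Both $\ell$ and $\nabla\ell$ have unbiased estimates with mean squared error at most $\sigma^2$.

(iii) Either $g$ is $L_g$-smooth and has unbiased gradient estimates with variance at most $\sigma^2$, or $g$ is finite and convex and has unbiased subgradient estimates with second moment at most $\sigma^2$ on $X$. In the second case put $L_g=0$.

(iv) $F(x_0)-\inf_XF\le\Delta$ at the initial point $x_0\in X$.

The two kinds of access to $h$ are:

- **(P)** $P_{\eta h}$ can be evaluated for every $\eta>0$.
- **(S)** $Y$ is closed, $\Pi_Y$ can be evaluated, and $h$ has unbiased subgradient estimates on $Y$ with second moment at most $\sigma^2$.

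These conditions follow those of Yan et al. for smooth $\ell$, with (iv) weakening their bound on the range of $f$. Complexity counts stochastic oracle calls, each using fresh randomness.

Let $y^*(x)=\nabla h^*(\ell(x))$ be the inner minimizer, and set
$$\operatorname{res}(x)=\operatorname{dist}\big(0,\ \partial g(x)-\nabla\ell(x)^\top y^*(x)+N_X(x)\big).$$

**Definition 1.** A random point $\hat x\in X$ is *$\epsilon$-stationary* if $\mathrm E\operatorname{res}(\hat x)\le\epsilon$. It is *nearly $\epsilon$-stationary* if $\mathrm E\|\hat x-x\|\le\epsilon$ for some $\epsilon$-stationary random point $x$.

Throughout, $\epsilon\le1/2$ and
$$\delta=\epsilon^{1/v},\qquad L=1+L_g+DL_\ell .$$
The symbols $\lesssim$, $O(\cdot)$ and $C$ hide constants that depend only on $v$ and the constants in Assumption 1. It suffices to prove guarantees of the form $\lesssim\epsilon$, since $\epsilon$ can then be rescaled.

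We use three elementary facts. First, if $e\in\partial h(y)-\ell(x)$, then $y=\nabla h^*(\ell(x)+e)$. Hence
$$\|y-y^*(x)\|\le H\|e\|^v,\qquad f(x,y)-F(x)\le\langle e,y-y^*(x)\rangle\le H\|e\|^{1+v}. \tag{2}$$

Second, both $t$ and $t^v$ are at most $\epsilon(1+t/\delta)$ for $t\ge0$. So $\Psi=h^*\circ\ell$ satisfies
$$\|\nabla\Psi(x)-\nabla\Psi(x')\|\le C_1\epsilon\,\big(1+\|x-x'\|/\delta\big),\qquad C_1=L+HG^{1+v}. \tag{3}$$
For smooth $g$, the same bound holds for $\nabla F$.

Third, for smooth $g$, every $f(\cdot,y)$ with $y\in Y$ is $L$-smooth and lies above $F$. Thus
$$F(x')\le f(x,y)+\langle\nabla_xf(x,y),x'-x\rangle+\tfrac L2\|x'-x\|^2. \tag{4}$$

## 3. A Mini-batch Method for Smooth $g$ and Simple $h$

In this section $g$ is smooth and we work in model (P). The outer loop takes projected gradient steps whose length is capped at $s$.

> **Algorithm 1: Capped$(s,T)$**
>
> For $t=0,\dots,T-1$:
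> 1. Form a gradient estimate $\hat a_t$ at $x_t$.
> 2. Set $x_t^+=\Pi_X[x_t-(s/\epsilon)\hat a_t]$ and $d_t=x_t^+-x_t$.
> 3. Set $w_t=\min\{1,s/\|d_t\|\}\,d_t$ and $x_{t+1}=x_t+w_t$.
>
> Output $x_\tau^+$, with $\tau$ uniform on $\{0,\dots,T-1\}$.

The analysis has two steps. Proposition 1 says how accurate the estimates must be, and Lemma 1 provides such estimates.

**Proposition 1.** Let $s=\delta$ and $T=\lceil1/(\epsilon\delta)\rceil$. If $\mathrm E\|\hat a_t-\nabla F(x_t)\|\lesssim\epsilon$ for all $t$, then $\mathrm E\operatorname{res}(x_\tau^+)\lesssim\epsilon$.

Put $\Lambda=1+\ln\min\{d,m\}$. We use
$$\hat a_t=\hat g_t-\hat J_t^\top y_t,\qquad y_t=P_{h/\delta}[z_t/\delta], \tag{5}$$
with the following updates.

- If $\lceil\epsilon/\delta\rceil$ divides $t$, then $\hat g_t$ and $\hat J_t$ are averages of $\lceil\Lambda\epsilon^{-2}\rceil$ samples of $\nabla g(x_t)$ and $\nabla\ell(x_t)$. Otherwise they keep their previous values.
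- If $\lceil1/\delta\rceil$ divides $t$, then $z_t$ is an average of $\lceil\delta^{-2}\rceil$ samples of $\ell(x_t)$. Otherwise $z_t=z_{t-1}+\bar J_tw_{t-1}$. Here $\bar J_t$ averages $\lceil1/\delta\rceil$ Jacobian samples taken at independent uniform points of $[x_{t-1},x_t]$.

Jacobian corrections of an inner estimate appear in Ruszczyński (2021). Sampling on the segment to remove bias is also a known device (e.g., Cutkosky et al., 2023).

**Lemma 1.** With $s=\delta$, the estimates (5) satisfy $\mathrm E\|\hat a_t-\nabla F(x_t)\|\lesssim\epsilon$.

**Theorem 1.** Under Assumption 1 with smooth $g$ in model (P), Algorithm 1 with the estimates (5) finds an $\epsilon$-stationary point using
$$O(\Lambda\epsilon^{-4}+\epsilon^{-1-2/v})$$
stochastic calls and $O(\epsilon^{-1-1/v})$ proximal calls and projections.

## 4. Stochastic Algorithms for General $h$

We turn to model (S). All subproblems in this section are monotone inclusions, so we treat them together.

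Let $\Omega$ be closed and convex. Call a monotone set-valued map $M$ on $\Omega$ *admissible* if it has the following two properties.

- For all $\mu>0$ and $a\in\Omega$, some $z^\sharp\in\Omega$ satisfies $\mu(a-z^\sharp)\in(M+N_\Omega)(z^\sharp)$.
- It has an estimator with $\mathrm E\hat M(z)\in M(z)$ and $|\hat M(z)-m'|_2\le B$ for all $z,z'\in\Omega$ and $m'\in M(z')$, where $B\lesssim1$.

The routine $\mathrm{SA}(M,a,\mu,N)$ starts at $z_0=a$, iterates
$$z_{i+1}=\Pi_\Omega\Big[\frac{i z_i+a-\hat M(z_i)/\mu}{i+1}\Big],$$
and returns $z_N$.

**Lemma 2.** If $M$ is admissible, then $|z_N-z^\sharp|_2\le B/(\mu\sqrt N)$.

The next two lemmas adapt known techniques. The first uses restarts for uniformly convex problems (Juditsky and Nesterov, 2014). The second uses recursive regularization (Allen-Zhu, 2018; Davis and Drusvyatskiy, 2018; Chen and Luo, 2024).

**Lemma 3.** Given $x\in X$, one can compute $y\in Y$ with $|y-y^*(x)|_2\le\epsilon$ using $O(\delta^{-2})$ calls.

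**Lemma 4.** Let $M$ be admissible, $\operatorname{diam}\Omega\lesssim1$ and $0<r\le1/2$. With $O(r^{-2}\log^3(1/r))$ calls one can compute $\hat z\in\Omega$ such that there are random $z^\sharp\in\Omega$ and $e\in(M+N_\Omega)(z^\sharp)$ with
$$|\hat z-z^\sharp|_2+|e|_2\lesssim r.$$

**General constraints.** For smooth $g$, run Algorithm 1 with the parameters of Proposition 1. Compute $y_t$ by Lemma 3, and let $\hat a_t$ average $\lceil\epsilon^{-2}\rceil$ fresh samples of $\nabla_xf(x_t,y_t)$. For non-smooth convex $g$, use Algorithm 2.

> **Algorithm 2: Stagewise method**
>
> Set $\gamma=16C_1\epsilon/\delta$ and $T=\lceil1/(\epsilon\delta)\rceil$. For $t=0,\dots,T-1$:
> 1. Compute $y_t$ from $x_t$ by Lemma 3.
> 2. Set $x_{t+1}=\mathrm{SA}\big(\partial g-\nabla\ell(x_t)^\top y_t,\ x_t,\ \gamma,\ \lceil\epsilon^{-2}\rceil\big)$ with $\Omega=X$.
>
> Output $x_\tau$, with $\tau$ uniform on $\{0,\dots,T-1\}$.

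**Theorem 2.** Under Assumption 1 in model (S), $O(\epsilon^{-1-3/v})$ calls suffice to find an $\epsilon$-stationary point if $g$ is smooth, and a nearly $\epsilon$-stationary point if $g$ is non-smooth and convex.

Algorithm 2 is close to St-SPG with proximal weights tuned to $v$, as Xu et al. (2019) tuned theirs for DC problems. The harder fact, proved in Section 5, is that no algorithm does better.

**Smooth unconstrained problems.** When $X=\mathbb R^d$, it is unnecessary to locate $y^*(x_t)$ at every step. By (4), an inner objective gap of order $\epsilon^2$ is enough for descent. Descent then ends at a pair $(\bar x,\bar y)$ with small $\nabla_xf(\bar x,\bar y)$, although $\nabla F(\bar x)$ may still be large. Inequality (4) also shows that $F$ cannot rise much near $\bar x$. We can therefore reach a stationary point by *maximizing* a regularized $F$ locally.

> **Algorithm 3: Descent followed by local ascent**
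>
> 1. Run Algorithm 1 with $s=\epsilon$ and $T=\lceil\epsilon^{-2}\rceil$. Obtain $y_t$ by applying Lemma 4 to $\min_yf(x_t,y)$ with $r=\epsilon^{2/(1+v)}$. Let $\hat a_t$ average $\lceil\epsilon^{-2}\rceil$ fresh samples of $\nabla_xf(x_t,y_t)$. Put $\bar x=x_\tau$.
> 2. Apply Lemma 4 with $r=\delta$ to the convex-concave problem
> $$\max_{\|x-\bar x\|\le1}\ \min_{y\in Y}\ f(x,y)-L\|x-\bar x\|^2 .$$
> Output the $x$-part $\hat x$ of the result.

**Theorem 3.** Under Assumption 1 with smooth $g$ and $X=\mathbb R^d$ in model (S), Algorithm 3 finds an $\epsilon$-stationary point using
$$O\Big(\big(\epsilon^{-2-4/(1+v)}+\epsilon^{-2/v}\big)\log^3(1/\epsilon)\Big)$$
calls.

**Remark.** Yan et al. also allow a convex, Lipschitz, continuously differentiable $\ell$ that is not smooth. If $g$ is smooth, $Y\subseteq\mathbb R^m_+$ and $X=\mathbb R^d$, then (4) still holds. Step 1 of Algorithm 3, with Lemma 3 in place of Lemma 4, then gives $O(\epsilon^{-2-2/v})$: take $y_t^\sharp=y^*(x_t)$ in the proof of (7). We make no optimality claim for non-smooth $\ell$.

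## 5. Lower Bounds

We use the probabilistic zero-chain method of Arjevani et al. (2023), which builds on Carmon et al. (2020). An instance contains random directions, called *keys*, which the oracle discloses in order and with small probability.

For the exponent $1+3/v$, a key is a direction in which the inner objective has slope $\delta$ over a distance $\epsilon$. Detecting it costs $\delta^{-2}$ samples and gains $\epsilon\delta$ in objective value. We therefore want $1/(\epsilon\delta)$ keys. A standard chain stores them in orthogonal coordinates, which needs a domain of diameter $\sqrt{\epsilon/\delta}$. This violates Assumption 1 when $v<1$.

We instead arrange the keys in a binary tree and let all nodes of one level share a block of variables. Once a subtree is finished, a block at a larger scale records this, and the lower blocks are reused. The geometric scales keep both the domain and the modulus of uniform convexity under control.

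**Theorem 4.** Fix $v\in(0,1]$ and positive values of the constants in Assumption 1. There is $c>0$ such that the following worst-case bounds hold for all sufficiently small $\epsilon$ and all randomized algorithms.

(a) In model (S), finding a nearly $\epsilon$-stationary point requires at least $c\,\epsilon^{-1-3/v}$ calls. This holds even when $g$ and $\ell$ are known and linear, $X$ is compact, and $Y\subseteq\mathbb R^m_+$.

(b) In model (S) with smooth $g$ and $X=\mathbb R^d$, finding an $\epsilon$-stationary point requires at least $c\,(\epsilon^{-2-4/(1+v)}+\epsilon^{-2/v})$ calls.

(c) In model (P) with smooth $g$, and for any bound $\bar N$ on the number of proximal calls, finding an $\epsilon$-stationary point requires at least $c\,(\epsilon^{-4}+\epsilon^{-1-2/v})$ stochastic calls.

The hard instances have dimension polynomial in $1/\epsilon$, and in case (c) also in $\bar N$.

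**Remark.** The instances in (a) also meet the boundedness and monotonicity conditions under which St-SPG was analyzed. Together with Theorems 1 and 3, part (a) gives two separations for every $v<1$. Noise in $h$ raises the optimal exponent, and so does a convex constraint.

## 6. Conclusion

For smooth $\ell$, we determined the optimal dependence on $\epsilon$ in both oracle models of Yan et al., and in the smooth unconstrained case with stochastic $h$. In each case the exponent is below $4/v$ whenever $v<1$. It remains open whether the logarithmic factors can be removed, whether the rates can be attained without knowing $v$, and what the optimal rates are in fixed dimension.

## A. Proofs in Section 3

### A.1 Proof of Proposition 1

The projection gives $-\hat a_t-(\epsilon/s)d_t\in N_X(x_t^+)$, so $\langle\hat a_t,d_t\rangle\le-\epsilon\|d_t\|^2/s$. Considering $\|d_t\|\ge s$ and $\|d_t\|<s$ separately, we get, for any $s$,
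$$\|w_t\|\le s,\qquad\langle\hat a_t,w_t\rangle\le-\epsilon\|d_t\|+\epsilon s. \tag{6}$$

Let $s=\delta$ and $\beta_t=\|\hat a_t-\nabla F(x_t)\|$. By (3) and (6),
$$F(x_{t+1})\le F(x_t)-\epsilon\|d_t\|+\delta(\beta_t+C\epsilon).$$
Summing gives $\epsilon\,\mathrm E\|d_\tau\|\le\Delta/T+C\epsilon\delta$, so $\mathrm E\|d_\tau\|\lesssim\delta$. The normal vector above and (3) yield
$$\operatorname{res}(x_t^+)\le\beta_t+C_1\epsilon\big(1+\|d_t\|/\delta\big)+\epsilon\|d_t\|/\delta .$$
Take expectations at $t=\tau$. ∎

### A.2 Proof of Lemma 1

For $p\ge2$, the Schatten norm satisfies
$$\|A+A'\|_p^2+\|A-A'\|_p^2\le2\|A\|_p^2+2(p-1)\|A'\|_p^2$$
(Ball et al., 1994). Take $p=2\Lambda$, so that $\|A\|^2\le\|A\|_p^2\le3\|A\|^2$ for $m\times d$ matrices. For independent centered matrices $Z_i$, symmetrization and induction over the random signs give
$$\mathrm E\Big\|\sum_iZ_i\Big\|^2\le24\Lambda\sum_i\mathrm E\|Z_i\|^2.$$
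The derivatives were last sampled within distance $\epsilon$ of $x_t$. Therefore
$$|\hat g_t-\nabla g(x_t)|_2+|\hat J_t-\nabla\ell(x_t)|_2\lesssim\epsilon.$$

Given the past, $\bar J_tw_{t-1}$ has mean $\ell(x_t)-\ell(x_{t-1})$ and variance at most $(G^2+\sigma^2)\delta^3$. At most $1/\delta$ such increments follow each refresh of $z_t$, and their errors are martingale differences. Hence $|z_t-\ell(x_t)|_2\lesssim\delta$.

The definition of $y_t$ means that $z_t-\delta y_t\in\partial h(y_t)$. By (2) and Jensen's inequality, $\mathrm E\|y_t-y^*(x_t)\|\lesssim\delta^v=\epsilon$. The lemma follows from
$$\|\hat a_t-\nabla F(x_t)\|\le\|\hat g_t-\nabla g(x_t)\|+D\|\hat J_t-\nabla\ell(x_t)\|+G\|y_t-y^*(x_t)\|.\qquad∎$$

### A.3 Proof of Theorem 1

Proposition 1 and Lemma 1 give the accuracy. There are $O(\epsilon^{-2})$ derivative batches of size $O(\Lambda\epsilon^{-2})$, $O(\epsilon^{-1})$ value batches of size $O(\delta^{-2})$, and at most $T$ increments with $O(\delta^{-1})$ samples each. The total is $O(\Lambda\epsilon^{-4}+\epsilon^{-1}\delta^{-2})$. Each iteration uses one proximal call and one projection. ∎

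## B. Proofs in Section 4

We first check that the maps used in Section 4 are admissible. Let $h'(y)$ be the mean of the subgradient oracle, and define
$$h_0(y)=\sup_{\tilde y\in Y}\{h(\tilde y)+\langle h'(\tilde y),y-\tilde y\rangle\}.$$
Then $h_0$ is convex and $\sigma$-Lipschitz, it equals $h$ on $Y$, and $h'(y)\in\partial h_0(y)$. In particular $\partial h=\partial h_0+N_Y$. We extend a non-smooth $g$ from $X$ in the same way, which leaves $\partial g+N_X$ unchanged.

The three maps are
$$y\mapsto\partial h_0(y)-\ell(x),\qquad x\mapsto\partial g(x)-\nabla\ell(x_t)^\top y_t,$$
$$(x,y)\mapsto\big(2L(x-\bar x)-\nabla_xf(x,y),\ \partial h_0(y)-\ell(x)\big),$$
on $Y$, on $X$, and on $\{\|x-\bar x\|\le1\}\times Y$, respectively. They are the monotone maps of convex or convex-concave functions. The point $z^\sharp$ is the minimizer or saddle point after quadratic regularization. Each map has a range of diameter $O(1)$ and an estimator with variance $O(1)$, so $B\lesssim1$.

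### B.1 Proof of Lemma 2

Choose $m^\sharp\in M(z^\sharp)$ with $\mu(a-z^\sharp)-m^\sharp\in N_\Omega(z^\sharp)$. Then $z^\sharp$ is a fixed point of the update with $m^\sharp$ in place of $\hat M(z_i)$. Since $\Pi_\Omega$ is non-expansive,
$$(i+1)\|z_{i+1}-z^\sharp\|\le\big\|i(z_i-z^\sharp)-(\hat M(z_i)-m^\sharp)/\mu\big\| .$$
After squaring, the cross term has non-positive expectation by monotonicity. So
$$(i+1)^2|z_{i+1}-z^\sharp|_2^2\le i^2|z_i-z^\sharp|_2^2+B^2/\mu^2.$$
Sum over $i<N$. ∎

### B.2 Proof of Lemma 3

Suppose $|a-y^*(x)|_2\le R$. Run SA on the first map with
$$\mu=\frac1R\Big(\frac R{4H}\Big)^{1/v},\qquad N=\big\lceil16B^2(4H/R)^{2/v}\big\rceil.$$
Let $y^\sharp$ be the regularized solution. Monotonicity gives $\langle a-y^\sharp,y^\sharp-y^*(x)\rangle\ge0$, so $\|a-y^\sharp\|\le\|a-y^*(x)\|$. By (2) with $e=\mu(a-y^\sharp)$ and Jensen's inequality,
$$|y^\sharp-y^*(x)|_2\le H(\mu R)^v=R/4.$$
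Lemma 2 contributes at most another $R/4$, so one run halves $R$. Start from $R=2D$ and repeat until $R\le\epsilon$. The costs grow geometrically and sum to $O(\epsilon^{-2/v})$. ∎

### B.3 Proof of Lemma 4

Let $n=\lceil\log_2(1/r)\rceil$, $N=\lceil n^2/r^2\rceil$, $\mu_k=2^kr$ and $a_0\in\Omega$. For $k=0,\dots,n$ set
$$\hat z_k=\mathrm{SA}(M,a_k,\mu_k,N),\qquad a_{k+1}=(a_k+\hat z_k)/2.$$
Let $z_k^\sharp$ be the zero of $M_k=M+N_\Omega+\mu_k(\cdot-a_k)$. Put $e_k=\mu_k(a_k-z_k^\sharp)$, which lies in $(M+N_\Omega)(z_k^\sharp)$.

Since $M_{k+1}=M_k+\mu_k(\cdot-\hat z_k)$, monotonicity of $M_k$ gives $\langle\hat z_k-z_{k+1}^\sharp,z_{k+1}^\sharp-z_k^\sharp\rangle\ge0$. Both vectors in this product therefore have norm at most $\|\hat z_k-z_k^\sharp\|$. Moreover,
$$e_{k+1}-e_k=\mu_k\big[(\hat z_k-z_{k+1}^\sharp)+(z_k^\sharp-z_{k+1}^\sharp)\big].$$
Lemma 2 now gives $|e_{k+1}-e_k|_2\le2B/\sqrt N$. Hence
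$$|e_n|_2\le r\operatorname{diam}\Omega+2nB/\sqrt N\lesssim r.$$
As $\mu_n\ge1$, also $|\hat z_n-z_n^\sharp|_2\lesssim r$. Return $\hat z_n$. ∎

### B.4 Proof of Theorem 2

Both methods take $O(1/(\epsilon\delta))$ iterations of cost $O(\delta^{-2})$, which gives the stated total. For smooth $g$, Lemma 3 and the fresh mini-batch give $\mathrm E\|\hat a_t-\nabla F(x_t)\|\lesssim\epsilon$, and Proposition 1 applies.

For non-smooth $g$, let $c_t=\nabla\ell(x_t)^\top y_t$ and
$$p_t=\arg\min_{x\in X}\Big\{g(x)-\langle c_t,x\rangle+\frac\gamma2\|x-x_t\|^2\Big\},\qquad p_{-1}=x_0 .$$
Put $a_t=\|p_t-x_t\|$, $b_t=\|p_{t-1}-x_t\|$ and $\beta_t=\|c_t-\nabla\Psi(x_t)\|+C_1\epsilon$. Lemmas 2 and 3 give $|b_t|_2\lesssim\delta$ and $|\beta_t|_2\lesssim\epsilon$.

By (3), $\|\nabla\Psi-c_t\|\le\beta_t+\gamma(a_t+b_t)/16$ on the segment $[p_{t-1},p_t]$. Comparing $p_t$ with $p_{t-1}$ in the subproblem gives
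$$\begin{aligned}F(p_t)-F(p_{t-1})&\le-\frac\gamma2a_t^2+\frac\gamma2b_t^2+\beta_t(a_t+b_t)+\frac\gamma{16}(a_t+b_t)^2\\&\le-\frac\gamma4a_t^2+\gamma b_t^2+\frac{4\beta_t^2}\gamma .\end{aligned}$$
The last two terms have expectation $O(\epsilon\delta)$. Summing gives $|a_\tau|_2\lesssim\delta\le\epsilon$. Optimality of $p_t$ and (3) give $\operatorname{res}(p_t)\le\beta_t+2\gamma a_t$. Thus $\mathrm E\operatorname{res}(p_\tau)\lesssim\epsilon$ and $\mathrm E\|x_\tau-p_\tau\|\lesssim\epsilon$. ∎

### B.5 Proof of Theorem 3

**Step 1.** Let $y_t^\sharp$ be the point supplied by Lemma 4. Put
$$\rho_t=f(x_t,y_t^\sharp)-F(x_t),\qquad a_t=\nabla_xf(x_t,y_t^\sharp).$$
By (2), $\mathrm E\rho_t\lesssim r^{1+v}=\epsilon^2$. Since $r\le\epsilon$, also $\mathrm E\|\hat a_t-a_t\|\lesssim\epsilon$. Here $d_t=-\hat a_t$, so (4) and (6) give
$$F(x_{t+1})\le F(x_t)+\rho_t-\epsilon\|\hat a_t\|+\epsilon\|\hat a_t-a_t\|+(1+L/2)\epsilon^2.$$
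Summing over $t$ yields
$$\mathrm E\|a_\tau\|\lesssim\epsilon,\qquad\mathrm E\rho_\tau\lesssim\epsilon^2. \tag{7}$$

**Step 2.** Let $(x^\sharp,y^\sharp)$ and $e=(e_x,e_y)$ be supplied by Lemma 4, and put $w=x^\sharp-\bar x$. There is $\lambda\ge0$, equal to zero unless $\|w\|=1$, such that
$$e_x=(2L+\lambda)w-\nabla_xf(x^\sharp,y^\sharp),\qquad e_y\in\partial h(y^\sharp)-\ell(x^\sharp).$$
By (2), $\nabla F(x^\sharp)=(2L+\lambda)w+b$ with $\|b\|\le\|e_x\|+GH\|e_y\|^v$. In particular $\mathrm E\|b\|\lesssim\epsilon$.

Apply (4) at $(\bar x,y_\tau^\sharp)$ and at $(x^\sharp,y^*(x^\sharp))$:
$$F(x^\sharp)\le F(\bar x)+\rho_\tau+\langle a_\tau,w\rangle+\tfrac L2\|w\|^2,$$
$$F(\bar x)\le F(x^\sharp)-\langle\nabla F(x^\sharp),w\rangle+\tfrac L2\|w\|^2 .$$
Adding them gives $(L+\lambda)\|w\|^2\le\rho_\tau+(\|a_\tau\|+\|b\|)\|w\|$. In either of the cases $\|w\|=1$ and $\lambda=0$, it follows that
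$$(L+\lambda)\|w\|\le\rho_\tau+\sqrt{L\rho_\tau}+\|a_\tau\|+\|b\|.$$
With (7) this gives $\mathrm E\|\nabla F(x^\sharp)\|\lesssim\epsilon$. Since $|\hat x-x^\sharp|_2\lesssim\delta$, inequality (3) transfers the bound to $\hat x$.

Step 1 applies Lemma 4 $O(\epsilon^{-2})$ times with $r^{-2}=\epsilon^{-4/(1+v)}$, which dominates the mini-batches. Step 2 applies it once with $r^{-2}=\epsilon^{-2/v}$. ∎

## C. Proofs in Section 5

It suffices to build instances whose constants depend only on $v$. Indeed, replacing $(g,\ell,h)$ by $(\theta^3g,\ \theta\ell,\ \theta^3h(\cdot/\theta^2))$ multiplies $F$ by $\theta^3$, and all constants tend to zero with $\theta$. All instances start at $x_0=0$.

Fix smooth non-decreasing functions $\Gamma$ and $q$ on $\mathbb R$ such that

- $\Gamma=0$ on $(-\infty,\frac14]$ and $\Gamma=1$ on $[\frac34,\infty)$;
- $q=0$ on $(-\infty,\frac18]$, $q'\ge\frac14$ on $[\frac14,1]$, and $q(1)\le1$.

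A *register* is a variable in $\mathcal B=\{z\in\mathbb R^{d_0}_+:\|z\|\le1\}$. *Keys* are independent, uniformly random standard basis vectors of $\mathbb R^{d_0}$.

### C.1 Hidden keys

Consider an instance determined by keys $u_1,\dots,u_J$. Each stochastic call tosses a fresh coin $\xi\sim\mathrm{Bernoulli}(\pi)$. For a proximal call put $\xi=0$.

**Lemma 5.** Let $0=j_0<\dots<j_{K-1}<J$, and assume the following.

(H1) For each $k<K$, a query and $u_1,\dots,u_{j_k}$ determine a set of at most $B_0$ basis vectors. If no later key lies in this set, the answer equals a fixed function of $k$, the query, $\xi$ and $u_1,\dots,u_{j_k+\xi}$.

(H2) Each output determines a set of at most $B_0$ basis vectors, and the output succeeds only if $u_J$ lies in this set.

Then an algorithm with at most $K/(8\pi)$ stochastic calls and $N'$ calls in total succeeds with probability at most $\frac18+(N'J+1)B_0/d_0$.

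*Proof.* By Markov's inequality, fewer than $K$ coins equal one with probability at least $7/8$. Fix such a coin sequence and the algorithm's random seed.

Consider a fictitious run that always answers by the function in (H1), with $k$ the number of ones so far. In this run, each query and its exceptional set depend only on $u_1,\dots,u_{j_k}$. So each later key lies in that set with probability at most $B_0/d_0$. If this never happens, the real and fictitious runs coincide. The fictitious output is independent of $u_J$. A union bound finishes the proof. ∎

We always take $d_0$ large enough to make this probability at most $1/4$. The required $d_0$ is polynomial in $N'$ and $1/\epsilon$.

### C.2 The counter

Let $\alpha=1/(1+v)\in[\frac12,1)$ and $\kappa_k=2^{k\alpha}$. Set $R_0=1$ and $R_k=2R_{k-1}+4\kappa_k$. Since $\alpha<1$, we have $R_k\lesssim2^k$.

Take a complete binary tree with leaves at level $0$ and root at level $n$. The children of $\nu$ are $\nu0$ and $\nu1$. The variable $\zeta$ has blocks $\zeta_0=z_0\in\mathcal B$ and $\zeta_k=(z_k,w_k)\in\mathcal B^2$ for $1\le k\le n$.

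Every node $\nu$ has a key $u_\nu$, and every internal node has a second key $u'_\nu$. For $\nu$ at level $k$, write $a_\nu=\langle u_\nu,z_k\rangle$ and $b_\nu=\langle u'_\nu,w_k\rangle$. Define $Q_\nu=a_\nu$ at leaves, and at internal nodes
$$\begin{aligned}Q_\nu={}&(1-\Gamma(b_\nu))\big[Q_{\nu0}+\kappa_k\Gamma(a_{\nu0})b_\nu\big]\\&+\Gamma(b_\nu)\big[R_{k-1}+\kappa_k+Q_{\nu1}+\kappa_k\Gamma(a_{\nu1})a_\nu+\kappa_kq(a_\nu)\big]+\kappa_kq(b_\nu).\end{aligned} \tag{8}$$
By induction $0\le Q_\nu\le R_k$, and the second bracket is at least the first. Let $Q=Q_{\rm root}$.

Let $\omega_\nu$ be the product of the gates $1-\Gamma(b_\mu)$ or $\Gamma(b_\mu)$ along the path from the root to $\nu$. Put $T_\nu=a_\nu$ at leaves, and otherwise
$$T_\nu=Q_\nu-(1-\Gamma(b_\nu))Q_{\nu0}-\Gamma(b_\nu)Q_{\nu1}.$$
Unrolling (8) gives
$$Q=\sum_{k=0}^nU_k,\qquad U_k=\sum_{\nu\text{ at level }k}\omega_\nu T_\nu.$$

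**Lemma 6.** The derivatives with respect to blocks $i$ and $j$ satisfy
$$\|\nabla_iQ\|\lesssim2^i,\qquad\|\nabla^2_{ij}Q\|\lesssim2^{\min\{i,j\}},\qquad\|\nabla_iU_0\|\lesssim1.$$

*Proof.* At level $k$, the function $T_\nu$ depends only on blocks $k-1$ and $k$. It and its first two derivatives are $O(2^k)$.

The weight $\omega_\nu$ has one factor for each higher block, and the two gates at any node sum to one. Taking up to two block derivatives changes the gates on at most two levels. On those levels, the norms of the two differentiated gates at a node sum to $O(1)$. Summing up the tree shows that the first and second block derivatives of $U_k$ are $O(2^k)$. Finally, $U_k$ depends on block $i$ only if $k\le i+1$. ∎

**Lemma 7.** Suppose that for every $k$, every register $z$ in block $k$ and every basis vector $u$, we have $\langle\nabla_zQ(\zeta),u-z\rangle<\kappa_k/16$. Then $a_{\rm root}>3/4$.

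*Proof.* We first walk down from the root. Suppose we have reached an internal node $\nu$ at level $k$, and the gates of all its ancestors are locally constant and select $\nu$. Near $\zeta$, the register $w_k$ then enters $Q$ only through $b_\nu$. By the ordering of the brackets in (8),
$$\partial Q/\partial b_\nu\ge\kappa_k\big[q'(b_\nu)+(1-\Gamma(b_\nu))\Gamma(a_{\nu0})\big]. \tag{9}$$
The direction $u'_\nu-w_k$ raises $b_\nu$ at rate $1-b_\nu$. If $b_\nu\in[\frac14,\frac34]$, the directional derivative is at least $\kappa_k/16$, contrary to the hypothesis. So the gate at $\nu$ is locally constant and selects one child. We continue to a leaf.

Near $\zeta$, each $z_k$ now enters $Q$ only through $a_\nu$, where $\nu$ is the level-$k$ node on this path. All terms that contain $a_\nu$ are non-decreasing in it. At the leaf, $\partial Q/\partial a_\nu\ge1$, so the hypothesis forces $a_\nu>3/4$.

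We now walk up. Suppose the selected child of $\nu$ has $a>3/4$. If that child is $\nu0$, then $b_\nu<1/4$, and (9) gives a directional derivative of at least $3\kappa_k/4$, a contradiction. So the child is $\nu1$. Then $\partial Q/\partial a_\nu\ge\kappa_k$, which forces $a_\nu>3/4$. Induction reaches the root. ∎

### C.3 Proof of Theorem 4(a) and the first term of (b)

**The instance.** Let $E_k=2^{k-n}$ and $\beta\in\{\alpha,\frac12\}$. Use the coordinates
$$y_k=E_k^{1-\alpha}\zeta_k,\qquad x_k=E_k^\beta\chi_k.$$
Let $Y$ be the image of the domain of $\zeta$. It lies in $\mathbb R^m_+$ and has radius $O(1)$. For a constant $A\ge1$ chosen below, define
$$h(y)=\frac A2\sum_kE_k\|\zeta_k\|^2-E_0Q(\zeta)\quad(y\in Y),$$
$$g(x)=\frac A2\sum_kE_k\|\chi_k\|^2,\qquad\ell(x)_k=AE_k^{\alpha-\beta}x_k .$$
The map $\ell$ is linear with norm at most $A$, and
$$f(x,y)=\frac A2\sum_kE_k\|\zeta_k-\chi_k\|^2-E_0Q(\zeta). \tag{10}$$
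Hence $F(0)-\inf F\le E_0R_n\lesssim1$.

For $\beta=\frac12$, take $X=\mathbb R^d$. Then $g=\frac A2\|x\|^2$ is smooth. For $\beta=\alpha$, take $X=\{x:\|\chi_k\|\le2\text{ for all }k\}$. Then $g$ is convex and $O(1)$-Lipschitz on $X$.

**Uniform convexity.** We have $\min\{E_i,E_j\}=\sqrt{E_iE_j}\,2^{-|i-j|/2}$. So Lemma 6 gives $|E_0\langle d,\nabla^2Q\,d\rangle|\le C_2\sum_kE_k\|d_k\|^2$ for some $C_2\lesssim1$. Set $A=C_2+1$. Then $h$ is convex, and for $s\in\partial h(y)$ and $s'\in\partial h(y')$,
$$\langle s-s',y-y'\rangle\ge\mathcal E:=\sum_kE_k\|\zeta_k-\zeta'_k\|^2 .$$

Split the sum $\|y-y'\|^2=\sum_kE_k^{2(1-\alpha)}\|\zeta_k-\zeta_k'\|^2$ into two parts.

- The terms with $E_k\le\mathcal E$ are bounded by a geometric series of size $O(\mathcal E^{2(1-\alpha)})$.
- The remaining terms total at most $\mathcal E^{2(1-\alpha)}$, because $2(1-\alpha)\le1$.

Thus $\|y-y'\|^{1+1/v}\lesssim\mathcal E\le\|s-s'\|\,\|y-y'\|$. This is Assumption 1(i) with $H\lesssim1$.

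**The oracle.** Let $\tilde h$ be the smooth expression that defines $h$ on $Y$, and let $\pi=E_0^{2\alpha}$. The oracle returns
$$\nabla_y(\tilde h+E_0U_0)-(\xi/\pi)\,E_0\nabla_yU_0 .$$
Its mean is $\nabla\tilde h(y)\in\partial h(y)$. By Lemma 6,
$$\|\nabla\tilde h\|^2\lesssim\sum_kE_k^{2\alpha}\lesssim1,\qquad\|E_0\nabla_yU_0\|^2\lesssim E_0^2\sum_kE_k^{-2(1-\alpha)}\lesssim\pi.$$
So the second moment is $O(1)$. The data $g,\ell,X,Y$ do not depend on the keys.

**Verification of (H1).** Order the keys of the subtree at $\nu$ recursively: those of $\nu0$, then $u'_\nu$, then those of $\nu1$, then $u_\nu$. The last key overall is $u_{\rm root}$. Let $K=2^n$, and let $j_k$ be the number of keys before the $(k+1)$-st leaf key.

Apart from arguments of $\Gamma$ and $q$, each key occurs in one linear factor. Except for the first key, this factor is multiplied by $\Gamma$ of the preceding key's inner product:

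- $b_\nu$ is multiplied by $\Gamma(a_{\nu0})$;
- $a_\nu$ at an internal node is multiplied by $\Gamma(a_{\nu1})$;
- $a_\nu$ at the leftmost leaf below $\mu1$ is multiplied by $\Gamma(b_\mu)$.

Call a basis vector exceptional for a query if its inner product with some register is at least $1/8$. There are at most $64(2n+1)$ such vectors. Suppose no key after the $j_k$-th is exceptional. Then all $\Gamma$- and $q$-terms of those keys vanish near the query. So $Q$ and $U_0$ locally involve only the first $j_k+1$ keys. Key $j_k+1$ belongs to a leaf, so it is absent from $Q-U_0$, which determines the answer when $\xi=0$. This proves (H1).

**Verification of (H2).** Let $\zeta$ minimize (10) for a given $x$. Then
$$\nabla_kF(x)=AE_k^{1-\beta}(\chi_k-\zeta_k).$$
If $\|\chi_k\|=2$, then $\langle\chi_k-\zeta_k,\chi_k\rangle>0$, since $\|\zeta_k\|\le\sqrt2$. Hence $\operatorname{res}(x)=\|\nabla F(x)\|$ for both choices of $X$.

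Optimality of $\zeta$ gives, for each feasible direction $d$ in block $k$,
$$\langle\nabla_kQ(\zeta),d\rangle\le(E_k^\beta/E_0)\,\|\nabla F(x)\|\,\|d\|.$$
Suppose $\operatorname{res}(x)<E_0^{1-\beta}/32$. For $\|d\|\le2$, the right side is below $2^{k\beta}/16\le\kappa_k/16$. Lemma 7 gives $a_{\rm root}>3/4$. Also $\|x_n-\zeta_n\|\le1/32$.

Call an output successful if it lies within $1/8$ of such an $x$. Its top block then has norm at most $2$, and its coordinate at $u_{\rm root}$ is at least $1/2$. At most $16$ basis vectors qualify, which proves (H2).

**Conclusion.** Choose the largest $n$ with $E_0^{1-\beta}\ge C_3\epsilon$, where $C_3$ is a large constant. By Markov's inequality, a nearly $\epsilon$-stationary output succeeds with probability at least $1/2$. By Lemma 5, this requires more than
$$\frac K{8\pi}=\frac18E_0^{-(1+2\alpha)}\gtrsim\epsilon^{-(1+2\alpha)/(1-\beta)}$$
calls. The exponent is $1+3/v$ for $\beta=\alpha$, and $2+4/(1+v)$ for $\beta=\frac12$.

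It remains to make $g$ linear when $\beta=\alpha$. Consider minimizing $t-h^*(\ell(x))$ over the compact convex set
$$\{(x,t):x\in X,\ g(x)\le t\le1+\max\nolimits_Xg\}.$$
Slater's condition holds, so the gradient plus a normal vector has the form
$$\big(\lambda\nabla g(x)-\nabla\Psi(x)+n_x,\ \ 1-\lambda+\lambda'\big),$$
with $n_x\in N_X(x)$, $\lambda,\lambda'\ge0$ and $\lambda\lambda'=0$. If its norm is $\rho<1$, then $\lambda'=0$ and $|1-\lambda|\le\rho$. Therefore $\operatorname{res}(x)\le(1+\|\nabla g(x)\|)\rho\lesssim\rho$. The same lower bound follows after enlarging $C_3$. ∎

### C.4 Proof of Theorem 4(c) and the second term of (b)

Theorem 3 of Arjevani et al. (2023) states that randomized algorithms need $\Omega(\Delta L_g\sigma^2\epsilon^{-4})$ calls to reach $\mathrm E\|\nabla g\|\le\epsilon$ on $L_g$-smooth functions with initial gap $\Delta$ and gradient variance $\sigma^2$, for small $\epsilon$. Taking $\ell=0$ gives the term $\epsilon^{-4}$ in (c).

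For the remaining terms we hide the keys in caps of a ball, a classical device for oracle bounds on convex bodies (cf. Brieden et al., 2001). We prove failure at accuracy $\epsilon/32$, which suffices after rescaling $\epsilon$. Call an output $x$ successful if $\operatorname{res}(x)<\epsilon/8$. An $(\epsilon/32)$-stationary output succeeds with probability at least $3/4$.

**The function $h$.** For keys $u_1,\dots,u_K$, let
$$\mathcal K=\{z\in(\mathbb R^{d_0})^K:\ \|z\|\le3,\ \langle u_j,z_j\rangle\le\delta/2\text{ for all }j\},$$
$$h^*(z)=\psi(\operatorname{dist}(z,\mathcal K)),\qquad\psi(t)=\int_0^t\min\{s,\delta\}^v\,ds .$$
The gradient $\nabla h^*$ is the composition of the non-expansive map $I-\Pi_{\mathcal K}$, the $v$-Hölder map $z\mapsto\|z\|^{v-1}z$, and the projection onto the ball of radius $\epsilon$. Hence $H\lesssim1$ and $D=\epsilon$. On that ball,
$$h(y)=\frac{\|y\|^{1+1/v}}{1+1/v}+\max_{z\in\mathcal K}\langle y,z\rangle.$$

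If $\|z\|\le3$ and only block $j$ of $z$ is non-zero, then $\nabla h^*(z)$ is supported on block $j$, where it equals
$$\psi'\big((\langle u_j,z_j\rangle-\delta/2)_+\big)\,u_j. \tag{11}$$

**The term $\epsilon^{-1-2/v}$ in (c).** Let $K=\lceil1/\epsilon\rceil$, $X=\mathcal B^K$, $a_j=\langle u_j,x_j\rangle$ and $c_j=1-\Gamma(a_j)$. Following the smoothed indicators of Arjevani et al., define
$$b_j(x)=\Gamma(c_j^2)\Big(1-\Gamma\Big(4\sum_{i<j}c_i^2\Big)\Big),$$
and set
$$\ell(x)_j=b_j(x)(\delta u_j+x_j),\qquad g(x)=-A\epsilon\sum_jq(a_j).$$

The support of $b_j$ lies in the closed set $\{c_j^2\ge\frac14,\ \sum_{i<j}c_i^2\le\frac3{16}\}$, and these sets are pairwise disjoint. On the $j$-th set, $\sum_{i<j}c_i^2$ has a bounded gradient and a bounded block-diagonal Hessian. Thus $G$ and $L_\ell$ are absolute constants. Put $A=32G+16$. Then $L_g$ and the range of $f$ are also $O(1)$.

We claim that $\operatorname{res}(x)<\epsilon/8$ forces $a_j>3/4$ for every $j$. We use the feasible direction $u_j-x_j$ in block $j$, whose norm is at most $2$.

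- If some $a_j\in[\frac14,\frac34]$, the directional derivative of $F$ is at most $-A\epsilon/16+2G\epsilon=-\epsilon$.
- Otherwise, suppose $j$ is the first index with $a_j<1/4$. Near $x$ we have $b_j\equiv1$ and $b_i\equiv0$ for $i\ne j$. By (11) and $a_j\ge0$, the directional derivative is at most $-\frac34\psi'(\delta/2)\le-3\epsilon/8$.

Both cases give $\operatorname{res}(x)\ge\epsilon/8$. This proves the claim, and with it (H2).

The oracle gives $\nabla g$ exactly. For $\ell$ and $\nabla\ell$, it replaces $\delta u_j$ by $(\xi/\pi)\delta u_j$, where $\pi=\delta^2$. These estimates are unbiased, and disjointness of the supports makes their variance $O(1)$.

We verify (H1) with $j_k=k$ and $J=K$. For a stochastic call, suppose $a_i<1/8$ for all $i>k$, which excludes at most $64K$ basis vectors. Near the query, $g$ and all $b_i$ then involve only $u_1,\dots,u_k$, and $b_i\equiv0$ for $i>k+1$. The key $u_{k+1}$ appears only when $\xi=1$.

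For a proximal call, Moreau's identity reduces $P_{\eta h}[\hat y]$ to $P_{h^*/\eta}[z]$ with $z=\hat y/\eta$. The latter point lies on the segment from $z$ to $\Pi_{\mathcal K}z$, at a position determined by $\eta$ and the length of the segment. So $\Pi_{\mathcal K}z$ determines the answer.

Let $\mathcal K_k$ be defined like $\mathcal K$, using only the first $k$ keys. The vector $\Pi_{\mathcal K_k}z$ has at most $36/\delta^2$ coordinates above $\delta/2$. If no later key corresponds to one of them, then $\Pi_{\mathcal K_k}z=\Pi_{\mathcal K}z$. This proves (H1).

By Lemma 5, more than $K/(8\pi)\ge\epsilon^{-1-2/v}/8$ stochastic calls are needed.

**The term $\epsilon^{-2/v}$ in (b).** Take a single key $u$, with
$$X=\mathbb R^{d_0},\qquad g(x)=\tfrac12\|x\|^2,\qquad\ell(x)=x+\delta u.$$
The initial gap is $O(1)$, since $h^*$ is $\epsilon$-Lipschitz. The value oracle returns $x+(\xi/\pi)\delta u$ with $\pi=\delta^2$, and $\nabla g$ and $\nabla\ell$ are exact.

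The oracle for $h$ returns $0$ at $y=0$. At $y\ne0$ it returns the exact subgradient $\|y\|^{1/v-1}y+z(y)$, where $z(y)$ maximizes $\langle y,\cdot\rangle$ over $\mathcal K$. Its norm is at most $4$. For all but $36/\delta^2$ values of $u$, we have $z(y)=3y/\|y\|$. This proves (H1).

Suppose $\|\nabla F(x)\|<\epsilon/8$. Then $\|x\|\le9\epsilon/8$. With $a=\langle u,x\rangle$, formula (11) gives
$$\nabla F(x)=x-\psi'\big((a+\delta/2)_+\big)u.$$
Either $a<-\delta/4$, or the coefficient of $u$ is at least $\epsilon/4$ and hence $a>\epsilon/8$. In both cases $|a|>\delta/8$ and $\|x\|\le1$. At most $64/\delta^2$ basis vectors qualify, which proves (H2).

By Lemma 5 with $K=J=1$, more than $1/(8\pi)=\epsilon^{-2/v}/8$ calls are needed. Since the larger of two terms is at least half their sum, this completes the proof of Theorem 4. ∎
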